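\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[subsection]
\newtheorem{remark}{Remark}[subsection]
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bar\theta}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\CV}{\operatorname{CV}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Oracle Properties of Bayesian Stacking Beyond Normal Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bayesian stacking combines posterior means with weights chosen by leave-one-out cross-validation. In linear regression with normal priors and leverages of order $1/n$, it is known to perform asymptotically as well as the best convex combination of the candidates. The proof depends on the posterior mean being linear in the data. This paper establishes the oracle property for a class that includes log-concave and Student priors, in growing dimension and with independent heteroscedastic errors having four moments. With $K$ candidates of risk $O(n)$, largest posterior leverage $h$, and oracle risk $\xi_n$, it suffices that $(K+nh^2)/\xi_n\to0$. Neither term can be weakened. The proof rests on a reverse Efron--Stein inequality for posterior means, and the conclusion is false for posterior modes. A second theorem covers arbitrary priors, for which the sharp leverage requirement involves $nh$ in place of $nh^2$.
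\end{abstract}

\section{Introduction}

A regression problem seldom singles out one prior, and combining the predictions made under several priors is a natural alternative to choosing among them. Stacking \citep{Wolpert1992} estimates the weights of such a combination by cross-validation. Its Bayesian versions are developed by \citet{ClydeIversen2013}, \citet{LeClarke2017} and \citet{Yao2018}. The usual frequentist justification of a weighting scheme is an \emph{oracle property}, under which the estimated weights asymptotically attain the smallest loss available in the simplex \citep{HansenRacine2012}.

\citet[Theorem 3.1]{Zulj2024} prove such a property for Bayesian stacking, extending a result of \citet{Zhao2020} on ridge regression. Let $R_k$ be the risk of the $k$th of $K$ candidates, summed over $n$ observations, and let $\xi_n$ be the smallest risk of a convex combination. Their theorem requires normal priors, leverages of order $1/n$, and $\xi_n^{-2}\sum_kR_k\to0$. The leverage condition keeps the effective number of parameters bounded, so the theorem concerns problems in which bias dominates the risk. They study $\mathcal T$ priors by simulation and leave the corresponding theory open.

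Sharper results are available for candidates that are affine in the data. For Mallows averaging of least squares fits under four moments, $K^2/\xi_n\to0$ is sufficient \citep{Zhang2021,Peng2025}. Improving on \citet{Bellec2018}, \citet{Peng2026} shows that Mallows averaging of affine estimators has excess loss $O_p(K)$, and determines the minimax rate, when the errors are i.i.d.\ and sub-Gaussian with known variance. The related results for nonlinear candidates are coarser. The oracle property of \citet{ZhaoZhouYang2019} needs $\sqrt n$-convergent estimates and $\xi_n/\sqrt n\to\infty$. The leave-one-out expansions of \citet{Kepplinger2026} allow general priors, but are first-order statements in fixed dimension. \citet{BellecZhang2021} select among Lipschitz estimators under normal errors, with a remainder that in general grows polynomially in $n$.

The present paper makes three contributions.
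\begin{enumerate}
\item It proves a finite-sample oracle inequality for Bayesian stacking whenever the posteriors satisfy a Poincar\'e inequality, as they do under log-concave and sufficiently wide $\mathcal T$ priors. The oracle property follows from $(K+nh^2)/\xi_n\to0$, where $h$ is the largest posterior leverage. This weakens the rate conditions of \citet{Zulj2024} even for normal priors.
\item It proves an oracle property for arbitrary priors under a stronger leverage condition.
\item It shows that the conditions on $K$ and $h$ in the first result, and the condition on $h$ in the second, are sharp. It also shows that the first result fails if posterior means are replaced by modes.
\end{enumerate}

Section \ref{sec:prelim} defines the estimator, and Section \ref{sec:opt} states the oracle properties. Section \ref{sec:counter} presents the counterexamples and Section \ref{sec:concl} concludes. The proofs are collected in the appendices.

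\section{Notation and Preliminaries}\label{sec:prelim}

The outcome is $y=\mu+\eps\in\mathbb R^n$, where $\mu$ is an arbitrary fixed vector. Covariates are fixed or conditioned upon. For $k=1,\dots,K$, candidate $M_k$ is the working model
\[
y\mid\beta\sim\mathcal N(\theta,\sigma^2I),\qquad \theta=X_k\beta,\qquad \beta\sim\pi_k ,
\]
where $\pi_k$ is a proper prior and $\sigma>0$ is a constant. No candidate needs to be correct, and $\sigma^2$ need not be the variance of any error. The designs, their dimensions, the priors and $K$ may all change with $n$. The standard basis vectors are denoted by $e_j$, and the Frobenius norm by $\|\cdot\|_F$.

\subsection{Bayesian stacking}

Let $m_k=m_k(y)=\E[\theta\mid y,M_k]$, and let $\tilde m_k$ have entries $\tilde m_{ik}=\E[\theta_i\mid y_{-i},M_k]$. For $w$ in the unit simplex $\W\subset\mathbb R^K$, a subscript $w$ denotes a weighted average over candidates, as in $m_w=\sum_kw_km_k$. The stacking weights are any measurable minimizer
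\[
\hat w\in\operatorname*{argmin}_{w\in\W}\CV(w),\qquad \CV(w)=\|y-\tilde m_w\|^2 .
\]
Performance is measured by $L(w)=\|m_w-\mu\|^2$ and $R(w)=\E L(w)$, where the expectation is under the true law of $y$. Put
\[
\xi_n=\inf_{w\in\W}R(w),\qquad R_k=R(e_k),\qquad \bar R=\max_kR_k .
\]

\subsection{Posterior leverage}

The derivative of $m_{ik}$ with respect to $y_i$ is $\sigma^{-2}\Var(\theta_i\mid y,M_k)$. Accordingly, the largest posterior leverage is defined as
\[
h=\sigma^{-2}\max_{i,k}\ \sup_{y\in\mathbb R^n}\Var(\theta_i\mid y,M_k).
\]
Under normal priors $m_k$ is affine in $y$, and $h$ is the largest diagonal element of the hat matrices. This is the quantity $p^*$ of \citet{Zulj2024}.

\section{Asymptotic optimality}\label{sec:opt}

The property of interest is
\begin{equation}\label{eq:oracle}
\frac{L(\hat w)}{\inf_{w\in\W}L(w)}\stackrel{p}{\longrightarrow}1\qquad\text{as }n\to\infty .
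\end{equation}

\subsection{Posteriors satisfying a Poincar\'e inequality}

In the following assumptions, $\tau$, $A$ and $c_0$ are positive constants.

\begin{assumption}\label{a:err}
The $\eps_i$ are independent, with $\E\eps_i=0$ and $\E\eps_i^4\le\tau^4$.
\end{assumption}

\begin{assumption}\label{a:lev}
$h\le1/10$.
\end{assumption}

\begin{assumption}\label{a:poi}
For every $k$, every $y\in\mathbb R^n$, and every smooth $f:\mathbb R^n\to\mathbb R$ that is square integrable under the posterior,
\[
\Var\{f(\theta)\mid y,M_k\}\le A\sigma^2\,\E[\|\nabla f(\theta)\|^2\mid y,M_k].
\]
\end{assumption}

\begin{assumption}\label{a:var}
Either $\min_i\E\eps_i^2\ge c_0$, or $nh\le1/c_0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:err}--\ref{a:var} hold, and let
\[
\Delta^2=K+h^2(n+\bar R).
\]
For every $\alpha\in(0,1)$ there is a constant $c$, depending only on $\alpha,\sigma,\tau,A$ and $c_0$, such that with probability at least $1-\alpha$,
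\[
|L(\hat w)-\xi_n|+|R(\hat w)-\xi_n|+\Big|\inf_{w\in\W}L(w)-\xi_n\Big|\le c\,\big(\Delta\sqrt{\xi_n}+\Delta^2\big).
\]
In particular, if $\bar R=O(n)$, then the oracle property \eqref{eq:oracle} holds whenever
\begin{equation}\label{eq:cond}
(K+nh^2)/\xi_n\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The conditions on the posterior can be checked from the curvature of the prior. The inequality of \citet{BrascampLieb1976} gives $\Var g\le\E[\nabla g^TG^{-1}\nabla g]$ under any density proportional to $\exp\{-\beta^TG\beta/2-U_0(\beta)\}$, where $G$ is positive definite and $U_0$ is convex, possibly taking the value $+\infty$. Consider a candidate with design $X$ and prior density $e^{-U}$. Suppose that $U(\beta)-\beta^T\Lambda\beta/2$ is convex for a symmetric $\Lambda$ such that $X^TX+\sigma^2\Lambda$ is positive definite. Then
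\[
\Var\{f(\theta)\mid y\}\le\sigma^2\E[\nabla f^TP\nabla f\mid y],\qquad P=X(X^TX+\sigma^2\Lambda)^{-1}X^T .
\]
Thus the candidate satisfies Assumption \ref{a:poi} with $A=\lambda_{\max}(P)$, and its leverage is at most $\max_iP_{ii}$. Three cases follow. In the last two, $X$ has full column rank $p$ and $H=X(X^TX)^{-1}X^T$.
\begin{itemize}
\item For an $\mathcal N(0,S)$ prior, possibly multiplied by a log-concave function, take $\Lambda=S^{-1}$. Then $A=1$ for every design, including designs with $p>n$.
\item For any log-concave prior, take $\Lambda=0$, so that $P=H$. This includes the Bayesian lasso, the elastic net and uniform priors on convex bodies, at all scales.
\item For a $\mathcal T_p(\nu,\Sigma)$ prior, $U=\frac{\nu+p}{2}\log(1+x/\nu)$ up to a constant, where $x=\beta^T\Sigma^{-1}\beta$. The least eigenvalue of $\Sigma^{1/2}\nabla^2U\,\Sigma^{1/2}$ is $(\nu+p)(\nu-x)/(\nu+x)^2\ge-(\nu+p)/(8\nu)$. Hence $P\preceq H/(1-\varrho)$ provided that
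\begin{equation}\label{eq:t}
\sigma^2\,\frac{\nu+p}{8\nu}\,\Sigma^{-1}\preceq\varrho\,X^TX\qquad\text{for a constant }\varrho<1 .
\end{equation}
This holds for large $n$ if $\nu\ge1$, $p=o(n)$, and the eigenvalues of $\Sigma$ and $X^TX/n$ are bounded away from zero.
\end{itemize}
Under Assumption \ref{a:poi}, the Jacobian $\sigma^{-2}\Cov(\theta\mid y,M_k)$ of $m_k$ has norm at most $A$. A prior symmetric about zero has $m_k(0)=0$, and so $\|m_k\|\le A\|y\|$. For such priors, $\|\mu\|^2=O(n)$ implies $\bar R=O(n)$. These observations prove the following.

\begin{corollary}\label{cor}
Let the candidates share a design of full column rank $p=o(n)$ with $\max_iH_{ii}=O(p/n)$. Let each prior be either symmetric and log-concave, or a centered $\mathcal T$ prior satisfying \eqref{eq:t} with a common $\varrho$. Suppose that Assumption \ref{a:err} holds, the error variances are bounded away from zero, and $\|\mu\|^2=O(n)$. Then \eqref{eq:oracle} holds whenever $K+p^2/n=o(\xi_n)$.
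\end{corollary}

For example, if $K$ is fixed and $p=O(\sqrt n)$, it is enough that $\xi_n\to\infty$, however slowly. Since $p^2/n=o(p)$, the corollary also covers correctly specified models whose oracle risk is of order $p$.

\begin{remark}
For independent errors, Theorem \ref{thm:main} contains Theorem 3.1 of \citet{Zulj2024}, whose statement specifies only that the errors are uncorrelated. Their assumptions give $A=1$, $nh=O(1)$, $\bar R=O(n)$ and $K/\xi_n\le\xi_n^{-2}\sum_kR_k\to0$. Their last condition forces $\xi_n/\sqrt n\to\infty$ as soon as one candidate has risk of order $n$. Condition \eqref{eq:cond} carries no such penalty for including a poor candidate.
\end{remark}

\begin{remark}
The fluctuation of $\CV(w)$ is governed by the total sensitivity of $m_w$ to the observations. For a linear smoother this is essentially the variance of the fit, and hence at most its risk. For a nonlinear fit, the Efron--Stein inequality bounds the variance by the sensitivity, which is the wrong direction. Lemma \ref{lem:reverse} supplies the opposite bound for averages of posterior means, up to an additive term of order $nh^2$ and with a constant free of the dimension and of $K$.
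\end{remark}

\subsection{Arbitrary priors}

Assumption \ref{a:poi} excludes discrete priors other than point masses, as well as posteriors with well-separated modes. It can be dropped at the price of a smaller leverage.

\begin{theorem}\label{thm:arb}
Let the priors be arbitrary. Suppose that Assumptions \ref{a:err} and \ref{a:lev} hold and that $\bar R=O(n)$. Then \eqref{eq:oracle} holds if
\[
K(1+nh)\Big/\inf_{w\in\W}L(w)\stackrel{p}{\longrightarrow}0 .
\]
If $h=O(1/n)$, this condition follows from $K/\xi_n\to0$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Thus, at the leverage considered by \citet{Zulj2024}, no further condition on the shape of the priors is needed.

\section{Counterexamples}\label{sec:counter}

The next theorem marks the limits of the two oracle properties.

\begin{theorem}\label{thm:sharp}
Fix $\epsilon>0$. In each case below there is a sequence of problems with standard normal errors, $\sigma=1$, $n\to\infty$, $h\to0$, $\bar R=O(n)$ and $\xi_n\to\infty$, along which \eqref{eq:oracle} fails.
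\begin{enumerate}
\item[(a)] Assumption \ref{a:poi} holds, $h=0$, and $K\le\epsilon\xi_n$.
\item[(b)] Assumption \ref{a:poi} holds, $K=2$, and $nh^2\le\epsilon\xi_n$.
\item[(c)] $K=2$, $nh^2\to0$, $\inf_wL(w)=\xi_n$, and $nh\le\epsilon\xi_n$.
\item[(d)] Assumption \ref{a:poi} holds, $K=2$, and $nh^2\to0$, but posterior modes replace posterior means in both $\CV$ and $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

By (a) and (b), neither term of \eqref{eq:cond} can be allowed to be even a small fixed multiple of $\xi_n$. Case (c) shows that Assumption \ref{a:poi} cannot be removed from Theorem \ref{thm:main}, and that $nh$ is the correct quantity in Theorem \ref{thm:arb}. Case (d) uses a Laplace prior. Stacking its posterior mean has the oracle property by Theorem \ref{thm:main}, whereas stacking its mode, the lasso, does not. Since the lasso fit is a $1$-Lipschitz function of $y$, Lipschitz continuity alone cannot yield Theorem \ref{thm:main}.

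\section{Conclusions}\label{sec:concl}

The oracle property of Bayesian stacking does not depend on conjugacy, on bounded dimension, or on bias dominating the risk. For a fixed number of candidates, the oracle risk must diverge faster than $nh^2$ when the posteriors satisfy a Poincar\'e inequality. For unrestricted priors the threshold is $nh$. Both thresholds are sharp over the respective classes, although particular families of priors may need less. The remainder in Theorem \ref{thm:main} is not claimed to be optimal; in the affine, sub-Gaussian, known-variance setting, \citet{Peng2026} obtains a smaller one for Mallows weights. Logistic likelihoods and the stacking of predictive densities are not treated here.

\appendix
\numberwithin{equation}{section}

\section{Lemmas on the posterior}\label{app:post}

By rescaling, take $\sigma=1$. The proofs use $h$ only as an upper bound on the posterior variances, so it may be taken positive. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\tau,A,c_0$ and the indices of the norms involved.

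In this appendix $y$ is an arbitrary point of $\mathbb R^n$, and the candidate index is omitted where possible. Write $\av{\cdot}$ for posterior expectation at $y$, and $\|\cdot\|_q$ for the posterior $L^q$ norm. Put
\[
\bt=\theta-m(y),\qquad C(y)=\av{\bt\bt^T},\qquad \kappa_{ijl}=\av{\bt_i\bt_j\bt_l}.
\]
The posterior has Gaussian tails, and moving $y$ to $y+v$ reweights it in proportion to $e^{v^T\theta}$. Hence $C$ and $\kappa$ are the first two derivatives of $m$. The posterior at $y+se_j$ has density
\[
f_{j,s}=e^{s\bt_j}/\av{e^{s\bt_j}}=1+u_{j,s}
\]
with respect to the posterior at $y$. The function $u_{j,s}$ so defined has mean zero, and its derivative in $\theta_j$ is $sf_{j,s}$.

\begin{lemma}\label{lem:basic}
Under Assumption \ref{a:lev}:
\begin{enumerate}
\item[(i)] $\|\bt_j\|_q\lesssim\sqrt h$, $\|f_{j,s}\|_q\le e^{qhs^2/2}$, and $\av{e^{a\bt_j^2/2}}\le(1-ah)^{-1/2}$ for $0\le a\le8$. If $hs^2\lesssim1$, then $\|u_{j,s}\|_2\lesssim\sqrt h|s|$ and $\|u_{j,s}-s\bt_j\|_2\lesssim hs^2$.
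\end{enumerate}
If Assumption \ref{a:poi} also holds, then:
\begin{enumerate}
\item[(ii)] $C\preceq AI$, $\|v^T\bt\|_4\lesssim\|v\|$, $\|Ce_j\|\le\sqrt{Ah}$, and $\|C(y+se_j)e_j-C(y)e_j\|\lesssim h|s|$.
\item[(iii)] If $g_j=g_j(\theta_j)$ are smooth and square integrable, with $\av{g_j}=0$ and $\|g_j'\|_2\le b$, then $\sum_j\av{\phi g_j}^2\le Ab^2\|\phi\|_2^2$ for every $\phi\in L^2$.
\item[(iv)] For $\|v\|\le1$ and $\ell\ge0$, $\ \sum_j\sup_{hs^2\le\ell}\{v^TC(y+se_j)e_j\}^2\lesssim e^{5\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $v\mapsto\log\av{e^{v^T\bt}}$ and its gradient vanish at zero, and its Hessian is $C(y+v)$. Thus $1\le\av{e^{s\bt_j}}\le e^{hs^2/2}$, which gives the first two bounds. Integrating over $s\sim\mathcal N(0,a)$ gives the third. With $x_s=\theta_j-m_j(y+se_j)$,
\[
\|x_s\|_q\lesssim\sqrt h+h|s|,\qquad \partial_sf_{j,s}=x_sf_{j,s},\qquad \partial_s^2f_{j,s}=\{x_s^2-C_{jj}(y+se_j)\}f_{j,s}.
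\]
The remaining bounds follow from H\"older's inequality and Taylor's formula in $s$.

(ii) The Poincar\'e inequality for linear functions gives $C\preceq AI$ at every $y$. Therefore $\av{e^{v^T\bt}}\le e^{A\|v\|^2/2}$ and $\|Ce_j\|^2\le AC_{jj}$. Also, $\partial(Ce_j)/\partial y_j=\av{\bt\,\bt_j^2}$ has norm at most $\sqrt A\|\bt_j^2\|_2\lesssim h$.

(iii) Put $a_j=\av{\phi g_j}$. Then $\|a\|^2=\av{\phi\sum_ja_jg_j}\le\|\phi\|_2\sqrt A\,b\|a\|$, by the Poincar\'e inequality for $\sum_ja_jg_j$.

(iv) One has $v^TC(y+se_j)e_j=\av{(v^T\bt)\,x_sf_{j,s}}$. The function $x_sf_{j,s}$ has mean zero. Its derivative in $\theta_j$ is $(1+sx_s)f_{j,s}$, whose $L^2$ norm is $\lesssim(1+\ell)e^{2\ell}$ when $hs^2\le\ell$. Apply (iii), choosing $s$ separately for each $j$.
\end{proof}

The next lemma controls the effect of deleting one observation, and the sensitivity of that effect to the others.

\begin{lemma}\label{lem:loo}
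Let $\gamma_i(y)=\tilde m_i-m_i$. Under Assumption \ref{a:lev},
\begin{equation}\label{eq:loo1}
|\gamma_i(y)|\lesssim h\,(1+|y_i-m_i(y)|).
\end{equation}
For $j\ne i$, let $\omega_{ij}(y)$ be the supremum of $|\gamma_i(y+se_j)-\gamma_i(y)|/|s|$ over $0<|s|\le4\tau h^{-1/2}$. If Assumption \ref{a:poi} also holds, then
\begin{equation}\label{eq:loo2}
\sum_{j\ne i}\omega_{ij}(y)^2\lesssim h^2(1+|y_i-m_i(y)|)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $y^t$ be $y$ with its $i$th entry replaced by $t$. The map $t\mapsto m_i(y^t)$ has slope in $[0,h]$. It therefore has a fixed point $t_*$, and $|y_i-t_*|\le|y_i-m_i(y)|/(1-h)$. Put $y^*=y^{t_*}$. Since $\tilde m_i$ does not depend on $y_i$, for all $j\neq i$ and all $s$,
\begin{equation}\label{eq:path}
\gamma_i(y+se_j)=\gamma_i(y^*+se_j)-\int_{t_*}^{y_i}C_{ii}(y^t+se_j)\,dt .
\end{equation}
Take posterior expectations at $y^*$. There $\bt_i=\theta_i-t_*$, so the leave-one-out posterior has density $W=e^{\bt_i^2/2}/\av{e^{\bt_i^2/2}}$. By Lemma \ref{lem:basic}(i) and $e^x-1\le xe^x$,
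\[
W\ge\sqrt{1-h},\qquad \|W-1\|_4\lesssim h+\|\bt_i^2\|_8\|e^{\bt_i^2/2}\|_8\lesssim h .
\]
Consequently $\gamma^*:=\gamma_i(y^*)=\av{\bt_i(W-1)}=O(h^{3/2})$, and \eqref{eq:path} with $s=0$ proves \eqref{eq:loo1}.

For \eqref{eq:loo2}, fix admissible steps $s_j$ and abbreviate $u_j=u_{j,s_j}$. For a sequence $(a_j)_{j\ne i}$, write $N(a_j)=(\sum_{j\ne i}a_j^2/s_j^2)^{1/2}$. Lemma \ref{lem:basic}(i) and (iii) show that, at any base point,
\begin{equation}\label{eq:bessel}
\|u_j\|_2\lesssim1,\qquad N(\av{\phi u_j})\lesssim\|\phi\|_2 .
\end{equation}
From $y^*$ to $y^*+s_je_j$, the increment of $m_i$ is $\av{\bt_iu_j}$, and that of $\tilde m_i$ is $\av{(\bt_i-\gamma^*)Wu_j}/\av{W(1+u_j)}$. With $\phi=\bt_i(W-1)-\gamma^*W$, it follows that
\[
\gamma_i(y^*+s_je_j)-\gamma_i(y^*)=\frac{\av{\phi u_j}-\av{\bt_iu_j}\av{(W-1)u_j}}{\av{W(1+u_j)}} .
\]
The denominator is at least $\sqrt{1-h}$, and $\|\phi\|_2\lesssim h^{3/2}$. By \eqref{eq:bessel}, this sequence has $N$-norm $\lesssim h^{3/2}$. Next, with expectations taken at $y^t$,
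\[
C_{ii}(y^t+s_je_j)-C_{ii}(y^t)=\av{\bt_i^2u_j}-\av{\bt_iu_j}^2 ,
\]
which has $N$-norm $\lesssim h$ by \eqref{eq:bessel}. Minkowski's inequality in \eqref{eq:path} gives
\[
N\{\gamma_i(y+s_je_j)-\gamma_i(y)\}\lesssim h^{3/2}+h|y_i-t_*| .
\]
Taking the supremum over the steps completes the proof.
\end{proof}

The last lemma of this appendix bounds second differences by first derivatives. Its first step adapts a third-moment estimate for uniformly log-concave measures, in the form used by \citet[proof of Lemma 2.4]{Guan2024}, to averages of several measures.

\begin{lemma}\label{lem:second}
Let Assumptions \ref{a:lev} and \ref{a:poi} hold, let $w\in\W$, and let $\max_j|s_j|\lesssim1$. For $j\ne l$ put
\[
S_{jl}=m_w(y+s_je_j+s_le_l)-m_w(y+s_je_j)-m_w(y+s_le_l)+m_w(y).
\]
Then $\sum_{j\ne l}\|S_{jl}\|^2\lesssim\|C_w(y)\|_F^2+nh^2$.
\end{lemma}

\begin{proof}
The first step is to show that
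\begin{equation}\label{eq:tensor}
\|\kappa_w\|_F^2\le12A\|C_w\|_F^2 .
\end{equation}
Work in an orthonormal eigenbasis of $C_w$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $G_a$ be the symmetric matrix with entries $(\kappa_w)_{abc}1\{b\le a,\,c\le a\}$. The Poincar\'e inequality for $\bt^TG_a\bt$, followed by the Cauchy--Schwarz inequality over $k$, gives
\begin{align*}
\|G_a\|_F^2&=\sum_kw_k\Cov(\theta_a,\bt^TG_a\bt\mid y,M_k)
\le\sum_kw_k\{4A\,(C_k)_{aa}\operatorname{tr}(G_aC_kG_a)\}^{1/2}\\
&\le\{4A\lambda_a\operatorname{tr}(G_aC_wG_a)\}^{1/2}\le2\sqrt A\,\lambda_a\|G_a\|_F .
\end{align*}
By symmetry of the tensor, $\|\kappa_w\|_F^2\le3\sum_a\|G_a\|_F^2$, and \eqref{eq:tensor} follows.

Return to the standard basis. It remains to prove
\begin{equation}\label{eq:rem}
\sum_{j\ne l}\|S_{jl}-s_js_l(\kappa_w)_{\cdot jl}\|^2\lesssim nh^2 ,
\end{equation}
and by convexity it is enough to consider one candidate. Put $u_j=u_{j,s_j}$, $r_j=u_j-s_j\bt_j$, and $d_{jl}=m(y+s_je_j+s_le_l)-m(y)$. The identity $(1+\av{u_ju_l})d_{jl}=\av{\bt(1+u_j)(1+u_l)}$ gives $S_{jl}=\av{\bt u_ju_l}-\av{u_ju_l}d_{jl}$, and hence
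\begin{equation}\label{eq:three}
S_{jl}-s_js_l\kappa_{\cdot jl}=\av{r_j\bt u_l}+s_j\av{r_l\bt\,\bt_j}-\av{u_ju_l}d_{jl}.
\end{equation}
By Lemma \ref{lem:basic}, $\|d_{jl}\|^2\lesssim h$ and $\sum_l\av{u_ju_l}^2\lesssim\|u_j\|_2^2\lesssim h$. The last term therefore contributes $O(nh^2)$ to \eqref{eq:rem}.

For the other two terms, let $g_l$ stand for $u_l$ or for $\bt_l$, so that $\av{g_l}=0$ and $\|g_l'\|_4\lesssim1$. For a matrix $a$, the $j$th partial derivative of $F=\sum_{i,l}a_{il}\bt_ig_l$ is $\sum_la_{jl}g_l+g_j'\sum_ia_{ij}\bt_i$. Apply the Poincar\'e inequality to the first sum, and H\"older's inequality with Lemma \ref{lem:basic}(ii) to the second. This gives $\av{\|\nabla F\|^2}\lesssim\|a\|_F^2$, so $\Var F\lesssim\|a\|_F^2$. For $r$ with mean zero, the choice $a_{il}=\av{r\bt_ig_l}$ gives $\|a\|_F^2=\av{rF}\lesssim\|r\|_2\|a\|_F$. That is,
\[
\sum_l\|\av{r\bt g_l}\|^2\lesssim\|r\|_2^2 .
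\]
Since $\av{r_j}=0$ and $\|r_j\|_2\lesssim h$, the first two terms of \eqref{eq:three} also contribute $O(nh^2)$.
\end{proof}

\section{Lemmas on the sampling distribution}\label{app:samp}

From here on, $y=\mu+\eps$ and Assumption \ref{a:err} holds. Let $\E_j$ and $\Var_j$ integrate over $\eps_j$ only. Let $\eps'$ be an independent copy of $\eps$, let $y^{(j)}$ be $y$ with $\eps_j$ replaced by $\eps_j'$, and let $\E'$ denote expectation given $y$. The total sensitivity of $m_w$ is
\[
D(w)=\sum_j\E\|m_w-\E_jm_w\|^2 .
\]
Two elementary facts are used repeatedly. First, for $B\ge2\tau$, the centered truncation
\[
\zeta_j^B=\big(\eps_j-\E[\eps_j\mid|\eps_j|\le B]\big)1\{|\eps_j|\le B\}
\]
has mean zero and satisfies
\begin{equation}\label{eq:trunc}
\E|\eps_j-\zeta_j^B|\le3\tau^4/B^3,\qquad
\E\eps_j^2-2\tau^4/B^2\le\E(\zeta_j^B)^2=\E[\zeta_j^B\eps_j]\le\tau^2 .
\end{equation}
These bounds follow from $P(|\eps_j|\le B)\ge15/16$ and $\E[|\eps_j|^a1\{|\eps_j|>B\}]\le\tau^4/B^{4-a}$ for $a=1,2$. Second, the vector $c_j=C_w(y-\eps_je_j)e_j$ does not depend on $\eps_j$. Under Assumptions \ref{a:lev} and \ref{a:poi}, Lemma \ref{lem:basic}(ii) gives $D(w)\lesssim nh$ and
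\begin{equation}\label{eq:lin}
m_w(y)=m_w(y-\eps_je_j)+\eps_jc_j+O(h\eps_j^2),\qquad C_w(y)e_j=c_j+O(h|\eps_j|).
\end{equation}

The first lemma is a standard calculation, and a discrete counterpart of the second-order Stein formula of \citet{BellecZhang2021}.

\begin{lemma}\label{lem:stein}
Let $\zeta_i$ be a function of $\eps_i$ with $\E\zeta_i=0$ and $\E\zeta_i^2\lesssim1$. Let $g_i$ be a square integrable function of $\eps_{-i}$. Then
\[
\E\Big(\sum_i\zeta_ig_i\Big)^2\lesssim\sum_i\E g_i^2+\sum_{i\ne j}\E(\E_j[\zeta_jg_i])^2\lesssim\sum_i\E g_i^2+\sum_{i\ne j}\E\Var_jg_i .
\]
\end{lemma}

\begin{proof}
For $i\ne j$, conditioning on the other errors gives $\E[\zeta_ig_i\zeta_jg_j]=\E\{\E_j[\zeta_jg_i]\,\E_i[\zeta_ig_j]\}$. Use $2ab\le a^2+b^2$, and then the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Reverse Efron--Stein inequality]\label{lem:reverse}
Under Assumptions \ref{a:err}--\ref{a:var}, for every $w\in\W$,
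\[
D(w)\lesssim\E\|m_w-\E m_w\|^2+nh^2+1 .
\]
\end{lemma}

\begin{proof}
If $nh\le1/c_0$, the claim follows from $D(w)\lesssim nh$. Otherwise the error variances are at least $c_0$. Choose a constant $B$ for which \eqref{eq:trunc} gives $\E(\zeta_j^B)^2\ge c_0/2$, and let $\psi_j=\psi_j(\eps_j)$ be $\zeta_j^B$ scaled to unit variance. Then $\sqrt{c_0/2}\le\E[\psi_j\eps_j]\le\tau$. Omit the subscript $w$, write $\nabla_jg=\E_j[\psi_jg]$, and define
\[
V=\E\|m-\E m\|^2,\quad J=\sum_j\E\|c_j\|^2+nh^2,\quad
d_1=\sum_j\E\|\nabla_jm\|^2,\quad d_2=\sum_{j\ne l}\E\|\nabla_j\nabla_lm\|^2 .
\]
By \eqref{eq:lin}, $\nabla_jm=\E[\psi_j\eps_j]c_j+O(h)$, and
\begin{equation}\label{eq:J}
D(w)+\E\|C\|_F^2+d_1\lesssim J,\qquad J\lesssim d_1+nh^2 .
\end{equation}
To bound $d_2$, take $s_j=(\eps_j'-\eps_j)1\{|\eps_j|\le B,\,|\eps_j'|\le B\}$ in Lemma \ref{lem:second}. Each $\psi_j$ has mean zero and vanishes outside $[-B,B]$. Therefore, on the event $\{|\eps_j|\le B,\,|\eps_l|\le B\}$,
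\[
\nabla_j\nabla_lm=\E'[\psi_j(\eps_j')\psi_l(\eps_l')S_{jl}],\qquad\text{so that}\qquad \|\nabla_j\nabla_lm\|^2\le\E'\|S_{jl}\|^2 .
\]
The event has probability at least $1/2$ and is independent of $\nabla_j\nabla_lm$. Hence $d_2\le2\E\sum_{j\ne l}\|S_{jl}\|^2\lesssim J$.

The maps $g\mapsto\psi_j\nabla_jg$ are commuting orthogonal projections in $L^2$ that annihilate constants. Their sum $\Psi$ thus satisfies
\[
\E[(m-\E m)^T\Psi m]=d_1,\qquad \E\|\Psi m\|^2=d_1+d_2 .
\]
By the Cauchy--Schwarz inequality, $d_1^2\le V(d_1+d_2)\lesssim VJ$. Inserting this in \eqref{eq:J} gives $J\lesssim\sqrt{VJ}+nh^2$, and so $D(w)\lesssim J\lesssim V+nh^2$.
\end{proof}

The next lemma compares loss and risk uniformly over the simplex. It uses the interpolation argument of \citet{IVV2020}; see also \citet{Gordin2024}. The version needed for general independent errors is proved in Step 1.

\begin{lemma}\label{lem:unif}
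Let $Q(w)=R(w)+\Delta^2$ and $Y=\sup_{w\in\W}|L(w)-R(w)|/\sqrt{Q(w)}$. Under Assumptions \ref{a:err}--\ref{a:poi}, $\E Y\lesssim\Delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: interpolation.} Let $G(y)$ be integrable, with values in a finite-dimensional space with norm $\|\cdot\|_*$. Let $\delta_1,\dots,\delta_n$ be independent Bernoulli$(t)$ variables, independent of $(\eps,\eps')$. Then
\begin{equation}\label{eq:pisier}
\E\|G-\E G\|_*\le\int_0^1\frac1t\,\E\Big\|\sum_j\delta_j\{G(y^{(j)})-\E_jG\}\Big\|_*\,dt .
\end{equation}
To see this, choose a measurable linear functional $\varphi(y)$ of dual norm at most one with $\varphi(y)\{G(y)-\E G\}=\|G(y)-\E G\|_*$. Form $y^\delta$ by replacing $\eps_j$ with $\eps_j'$ whenever $\delta_j=1$, and put $a(t)=\E[\varphi(y^\delta)G(y)]$. The left side of \eqref{eq:pisier} equals $a(0)-a(1)$. Moreover,
\begin{align*}
-a'(t)&=\sum_j\big(\E[\varphi(y^\delta)G(y)\mid\delta_j=0]-\E[\varphi(y^\delta)G(y)\mid\delta_j=1]\big)\\
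&=\sum_j\E[\varphi(y^\delta)\{G(y^{(j)})-\E_jG\}\mid\delta_j=1]
=\frac1t\,\E\Big[\varphi(y^\delta)\sum_j\delta_j\{G(y^{(j)})-\E_jG\}\Big].
\end{align*}
The second equality exchanges $\eps_j$ and $\eps_j'$ in the first term, and integrates out $\eps_j$ in the second. This proves \eqref{eq:pisier}.

Apply it to the quadratic function $G=L(\cdot)$ on $\W$, with $\|G\|_*=\sup_w|G(w)|/\sqrt{Q(w)}$. Given $y$, let $\Pi$ be the orthogonal projection onto the span of $m_1-\mu,\dots,m_K-\mu$. Put
\[
d_{jk}=m_k(y^{(j)})-m_k(y),\qquad z_{jk}=\Pi(d_{jk}-\E'd_{jk}),\qquad q_{jkl}=d_{jk}^Td_{jl}-\E'[d_{jk}^Td_{jl}].
\]
Expanding the square shows that the value of $G(y^{(j)})-\E_jG$ at $w$ is
\[
2(m_w-\mu)^T\sum_kw_kz_{jk}+\sum_{k,l}w_kw_lq_{jkl}.
\]
Since $L(w)/Q(w)\le1+Y/\Delta$, the norm on the right of \eqref{eq:pisier} is at most
\begin{equation}\label{eq:two}
2\sqrt{1+Y/\Delta}\,\max_k\Big\|\sum_j\delta_jz_{jk}\Big\|+\frac1\Delta\max_{k,l}\Big|\sum_j\delta_jq_{jkl}\Big| .
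\end{equation}
Given $y$, the terms of each sum are independent and centered.

\emph{Step 2: the first maximum.} Talagrand's inequality \citep{Massart2000} implies the following. If $Z_j$ are independent centered Euclidean vectors with $\|Z_j\|\le M$, $\sum_j\E\|Z_j\|^2\le a^2$ and $\sup_{\|v\|\le1}\sum_j\E(v^TZ_j)^2\le b^2$, then $\|\sum_jZ_j\|\lesssim a+b\sqrt x+Mx$ with probability at least $1-e^{-x}$.

Now let $(Z_{j1},\dots,Z_{jK})$ be centered and independent over $j$. Suppose that the two variance bounds hold for each $k$, and that $Z_j^*=\max_k\|Z_{jk}\|$ satisfies only $\sum_j\E(Z_j^*)^4\le M^4$. Truncating at $Z_j^*\le M$ and recentering changes the expected maximum by at most $2\sum_j\E[Z_j^*1\{Z_j^*>M\}]\le2M$. A union bound then gives
\begin{equation}\label{eq:max}
\E\max_k\Big\|\sum_jZ_{jk}\Big\|\lesssim a+b\sqrt{\log2K}+M\log2K .
\end{equation}

This is applied conditionally on $y$, with $Z_{jk}=\delta_jz_{jk}$. Let $\Gamma^2=K+h^2(n+\|\eps\|^2)$. By \eqref{eq:lin} and $\operatorname{rank}\Pi\le K$,
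\[
\sum_j\E'\|z_{jk}\|^2\lesssim\|\Pi C_k(y)\|_F^2+h^2(n+\|\eps\|^2)\lesssim\Gamma^2 ,
\]
so one may take $a\lesssim\sqrt t\,\Gamma$. Since $\|z_{jk}\|\le\sqrt{Ah}\,(|\eps_j'|+\tau)$, one may take $M\lesssim(tnh^2)^{1/4}$. Then $M\log2K\lesssim t^{1/4}(\sqrt{nh^2}+\log^22K)\lesssim t^{1/4}\Gamma$.

To bound $b$, let $\|v\|\le1$ and $\ell=(\log2K)/40$. A variance is at most the mean square about any point, so
\[
\E'(v^Tz_{jk})^2\le\E'\big[(\Pi v)^T\{m_k(y^{(j)})-m_k(y-\eps_je_j)\}\big]^2 .
\]
If $h(\eps_j^2+\eps_j'^2)\le\ell$, the square on the right is at most $\eps_j'^2\sup_{hs^2\le4\ell}\{(\Pi v)^TC_k(y+se_j)e_j\}^2$. Otherwise it is at most $Ah\eps_j'^2\le Ah^2\eps_j'^2(\eps_j^2+\eps_j'^2)/\ell$. Lemma \ref{lem:basic}(iv) yields
\[
\sum_j\E'(v^Tz_{jk})^2\lesssim e^{20\ell}+h^2(n+\|\eps\|^2)/\ell\lesssim\Gamma^2/\log2K ,
\]
because $e^{20\ell}=\sqrt{2K}$. Thus $b\sqrt{\log 2K}\lesssim\sqrt t\,\Gamma$, and \eqref{eq:max} gives $\E'\max_k\|\sum_j\delta_jz_{jk}\|\lesssim t^{1/4}\Gamma$.

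\emph{Step 3: conclusion.} One has $|d_{jk}^Td_{jl}|\le Ah(\eps_j'-\eps_j)^2$. Symmetrization and the maximal inequality for Rademacher sums \citep[Chapter 11]{BLM2013} give
\[
\E\max_{k,l}\Big|\sum_j\delta_jq_{jkl}\Big|
\lesssim\Big\{t\log(2K^2)\sum_j\E\max_{k,l}q_{jkl}^2\Big\}^{1/2}
\lesssim\sqrt{t\,nh^2\log2K}\lesssim\sqrt t\,\Delta^2 .
\]
Insert both bounds in \eqref{eq:two} and \eqref{eq:pisier}. Since $\E\Gamma^2\lesssim\Delta^2$, the Cauchy--Schwarz inequality gives $\E Y\lesssim\Delta\sqrt{1+\E Y/\Delta}+\Delta$. The $m_k$ are Lipschitz, so $\E Y$ is finite, and the claim follows.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:arb}}\label{app:main}

Both proofs use the fact that the maximum of $K$ variables with second moments at most $a^2$ is $O_p(a\sqrt K)$. They also use the bound
\begin{equation}\label{eq:own}
|m_{ik}-\E_im_{ik}|\le h(|\eps_i|+\tau),
\end{equation}
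which follows from $0\le C_{ii}\le h$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every $O_p$ bound below comes from Markov's inequality. It therefore holds for each $n$, with a constant that depends only on the probability level and on $\tau,A,c_0$. The starting point is
\begin{equation}\label{eq:cv}
\CV(w)-\|\eps\|^2=\|\tilde m_w-\mu\|^2-2\eps^T(\tilde m_w-\mu).
\end{equation}

\emph{The quadratic term.} Lemma \ref{lem:unif} gives $\max_kL(e_k)=O_p(\bar R+\Delta^2)$. By \eqref{eq:loo1},
\[
\max_k\|\tilde m_k-m_k\|\lesssim h\Big\{\sqrt n+\|\eps\|+\max_k\sqrt{L(e_k)}\Big\}=O_p(\Delta).
\]
By convexity and Lemma \ref{lem:unif} again,
\begin{equation}\label{eq:quad}
\sup_{w\in\W}\frac{\big|\,\|\tilde m_w-\mu\|^2-R(w)\big|}{\sqrt{Q(w)}}=O_p(\Delta).
\end{equation}

\emph{The cross term.} Put $b_{ik}=\E_im_{ik}-\mu_i$ and $\rho_{ik}=\tilde m_{ik}-\E_im_{ik}=\E_i\gamma_{ik}$. Neither depends on $\eps_i$. Let $\zeta_i=\zeta_i^B$ with $B=2\tau h^{-1/2}$, and let $\eta_i=\eps_i-\zeta_i$. Then
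\begin{equation}\label{eq:cross}
\eps^T(\tilde m_w-\mu)=w^TT+\sum_kw_k\sum_i\zeta_i\rho_{ik}+\sum_kw_k\sum_i\eta_i\rho_{ik},\qquad T_k=\sum_i\eps_ib_{ik}.
\end{equation}

For the first term, Jensen's inequality gives $\sum_i\E b_{iw}^2\le R(w)$ and $\sum_{i\ne j}\E\Var_jb_{iw}\le D(w)$. With $\Omega=\E[TT^T]$, Lemmas \ref{lem:stein} and \ref{lem:reverse} show that
\[
w^T\Omega w\lesssim R(w)+D(w)\lesssim Q(w),\qquad w\in\W .
\]
Almost surely $T$ lies in the range of $\Omega$, so $(w^TT)^2\le(w^T\Omega w)(T^T\Omega^+T)$, where $\Omega^+$ is the pseudoinverse. Since $\E[T^T\Omega^+T]\le K$, it follows that $\sup_w|w^TT|/\sqrt{Q(w)}=O_p(\sqrt K)$.

For the second term, let $j\ne i$. On the event $\{|\eps_j|\le2\tau\}$,
\[
|\E_j[\zeta_j\gamma_{ik}]|=\big|\E'[\zeta_j(\eps_j')\{\gamma_{ik}(y^{(j)})-\gamma_{ik}(y)\}]\big|\lesssim\omega_{ij}(y),
\]
where $\omega_{ij}$ refers to candidate $k$. Indeed, $|\eps_j'-\eps_j|\le4\tau h^{-1/2}$ wherever $\zeta_j(\eps_j')\ne0$. The event has probability at least $1/2$ and is independent of the left side. By Jensen's inequality and \eqref{eq:loo2},
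\[
\sum_{i\ne j}\E(\E_j[\zeta_j\rho_{ik}])^2\lesssim\sum_{i\ne j}\E\omega_{ij}^2\lesssim h^2(n+\bar R).
\]
By \eqref{eq:loo1}, the same bound holds for $\sum_i\E\rho_{ik}^2$. Lemma \ref{lem:stein} gives
\[
\max_k\Big|\sum_i\zeta_i\rho_{ik}\Big|=O_p\Big(\sqrt K\,h\sqrt{n+\bar R}\Big)=O_p(\Delta^2).
\]

For the third term, \eqref{eq:loo1} and \eqref{eq:own} give $|\rho_{ik}|\lesssim h(1+|b_{ik}|)$, and \eqref{eq:trunc} gives $\E|\eta_i|\lesssim h^{3/2}$. Hence
\[
\Big|\sum_i\eta_i\rho_{ik}\Big|\lesssim h\Big|\sum_i(|\eta_i|-\E|\eta_i|)(1+|b_{ik}|)\Big|+h^{5/2}\big(n+\sqrt n\|b_k\|\big).
\]
Taking absolute values does not increase a variance. By Lemma \ref{lem:stein}, the centered sum therefore has second moment $\lesssim n+R_k+D(e_k)\lesssim n+\bar R$. By \eqref{eq:own}, $\max_k\|b_k\|^2=O_p(\bar R+\Delta^2)$. Both parts of the last display are thus $O_p(\Delta^2)$, uniformly in $k$.

\emph{Conclusion.} Combine these bounds with \eqref{eq:cv}--\eqref{eq:cross}, Lemma \ref{lem:unif}, and $\Delta\le\sqrt{Q(w)}$. For a suitable constant $c_1$, with probability at least $1-\alpha$,
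\begin{equation}\label{eq:good}
|\CV(w)-\|\eps\|^2-R(w)|+|L(w)-R(w)|\le c_1\Delta\sqrt{Q(w)}\qquad\text{for all }w\in\W .
\end{equation}
Let $w^\circ$ minimize either $\CV$ or $L$, and put $x=\sqrt{Q(w^\circ)}$ and $x_0=\sqrt{\xi_n+\Delta^2}$. Comparing $w^\circ$ with a minimizer of $R$ gives $x^2-x_0^2\le c_1\Delta(x+x_0)$. Thus $x\le x_0+c_1\Delta$, and
\[
0\le R(w^\circ)-\xi_n\le c_1\Delta(2x_0+c_1\Delta).
\]
A further use of \eqref{eq:good} bounds $|L(w^\circ)-R(w^\circ)|$ by $c_1\Delta(x_0+c_1\Delta)$, which proves the stated inequality. If $\bar R=O(n)$ and \eqref{eq:cond} holds, then $\Delta^2/\xi_n\to0$, and \eqref{eq:oracle} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arb}]
Since $\bar R=O(n)$, one has $\max_k\|y-m_k\|=O_p(\sqrt{Kn})$. The bound \eqref{eq:loo1} does not require Assumption \ref{a:poi}, and it gives $\max_k\|\tilde m_k-m_k\|=O_p(h\sqrt{Kn})$. Uniformly in $w$, therefore,
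\[
\CV(w)=\|y-m_w\|^2+O_p(Knh)=\|\eps\|^2+L(w)-2\eps^T(m_w-\mu)+O_p(Knh).
\]
Every entry of $C_k$ is at most $h$ in absolute value. The Efron--Stein inequality then gives $\E\|m_k-\E m_k\|^2\le D(e_k)\lesssim(nh)^2$. Lemma \ref{lem:stein} with $g_i=\E_im_{ik}-\E m_{ik}$, together with \eqref{eq:own}, shows that
\begin{equation}\label{eq:fluct}
\max_k\|m_k-\E m_k\|+\max_k|\eps^T(m_k-\E m_k)|=O_p(\sqrt K\,nh).
\end{equation}
The vectors $\E m_w-\mu$ lie in a fixed subspace of dimension at most $K$, and the projection of $\eps$ onto it has norm $O_p(\sqrt K)$. By \eqref{eq:fluct}, $\|\E m_w-\mu\|\le\sqrt{L(w)}+O_p(\sqrt Knh)$. Hence, uniformly in $w$,
\[
|\CV(w)-\|\eps\|^2-L(w)|\le O_p(1)\big\{\sqrt{KL(w)}+Knh\big\}.
\]
Under the stated condition the right side is $o_p(1)L(w)$, uniformly in $w$, which proves \eqref{eq:oracle}. Finally, let $nh=O(1)$. Then $R(w)=\|\E m_w-\mu\|^2+O(1)$, and \eqref{eq:fluct} gives $\inf_w\sqrt{L(w)}\ge\sqrt{\xi_n}-O_p(\sqrt K)$. This proves the last assertion.
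\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

In (a)--(c) it suffices to obtain the stated bound for some constant $\epsilon$. To reduce the constant, append one observation with zero covariates and squared mean $M\xi_n$, where $M$ is a large fixed number. This leaves $\hat w$ and $h$ unchanged and adds $M\xi_n$ to every loss. In each example the excess loss is at least a constant multiple of $\xi_n$ with probability bounded away from zero, so the failure of \eqref{eq:oracle} persists. Point masses satisfy Assumption \ref{a:poi} trivially. When $K=2$, the scalar $w$ denotes the weight of the second candidate.

\emph{Case (a).} This is the familiar cost of linear aggregation \citep{Tsybakov2003}. Let $n=p^2$ and $\mu=\sqrt p\,e_n$. Take $K=2p$ point masses, at $\theta=\pm pe_a$ for $a\le p$. Then $\xi_n=\inf L=p$ and $\bar R=p^2+p$. With probability tending to one, $\sum_{a\le p}|y_a|\le p$. On this event the stacked fit is $\sum_{a\le p}y_ae_a$, and its loss is $p+\sum_{a\le p}y_a^2$. The ratio in \eqref{eq:oracle} tends to $2$.

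\emph{Case (b).} Let $X=I_n$, $h=n^{-1/4}$ and $\|\mu\|^2=r=nh^2$. Take the point mass at zero and the prior $\mathcal N\{\mu,\,h(1-h)^{-1}I\}$. Then $m_2=\mu+h\eps$ and $\tilde m_2=\mu$. Thus $\CV(w)=\|y-w\mu\|^2$, and $\hat w\to1$ in probability. On the other hand, $L(w)/r\to(1-w)^2+w^2$ uniformly in probability, and $\xi_n=r/2$. The ratio again tends to $2$.

\emph{A common reduction for (c) and (d).} The first candidate is the point mass at zero. The second has a design with $X^TX=I_p$ whose last row is zero, and $\mu=\sqrt r\,e_n$. Its estimate of $\beta$ is a function $b(z)$ of $z=X^Ty\sim\mathcal N(0,I_p)$. Hence
\[
L(w)=r+w^2\|b(z)\|^2,\qquad \inf_wL(w)=\xi_n=r .
\]
First let $n\to\infty$ with $p$ and $r$ fixed. In both constructions $\max_i\|x_i\|^2=O(1/n)$, the map $b$ is smooth on an open set of full measure, and the leave-one-out predictions are
\[
\tilde m_i=a_n\,x_i^Tb(z-x_iy_i),\qquad a_n\to1 .
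\]
In probability, $\max_i\|x_iy_i\|\to0$ and $\sum_iy_i^2x_ix_i^T\to I_p$. A first-order expansion therefore gives
\[
\|\tilde m\|^2=\|b(z)\|^2+o_p(1),\qquad y^T\tilde m=S(z)+o_p(1),\qquad S(z)=z^Tb(z)-\operatorname{div}b(z).
\]
Since $\CV(w)=\|y\|^2-2wy^T\tilde m+w^2\|\tilde m\|^2$, the ratio in \eqref{eq:oracle} converges in distribution to
\begin{equation}\label{eq:limit}
1+\frac{\|b\|^2}{r}\Big[\frac{S}{\|b\|^2}\Big]_{0,1}^2 .
\end{equation}
Here $[\cdot]_{0,1}$ denotes clipping to $[0,1]$, and the second term is zero if $b=0$. It remains to show that \eqref{eq:limit} does not tend to one in probability as $p\to\infty$. Choosing $n=n(p)$ sufficiently large then gives the required sequence, with $nh^2\to0$ and $\bar R=O(n)$.

\emph{Case (c).} The posterior in this example is the random energy model of \citet{Derrida1981}. Let $n-1$ be a power of two, and form the nonzero rows of $X$ from $p$ columns of a Hadamard matrix, divided by $\sqrt{n-1}$. Let the prior be uniform on $\{\sqrt r\,e_a:a\le p\}$. Then $h\le r/(n-1)$, $a_n=1$, and
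\[
b=\sqrt r\,v,\qquad v_a=\frac{e^{\sqrt rz_a}}{\sum_ce^{\sqrt rz_c}},\qquad S=\sqrt r\,v^Tz-r(1-\|v\|^2).
\]
Define $u$ by $P(z_1>u)=1/p$, and set $r=4u^2$. With probability tending to $e^{-4}$, exactly one $z_a$ exceeds $u$, and it exceeds $u+3/u$. Given this event, the sum of $e^{2u(z_c-u)}$ over the other coordinates has mean one, because
\[
\E[e^{2u(z_1-u)}1\{z_1\le u\}]=P(z_1\le-u)=1/p .
\]
The sum is thus at most $2$ with conditional probability at least $1/2$. Also, $P(\min_cz_c<-2u)\to0$. Consequently, with probability at least $e^{-4}/2-o(1)$, both $v_a\ge e^6/(e^6+2)>0.995$ and $\min_cz_c\ge-2u$. On this event,
\[
0.99r\le\|b\|^2\le r,\qquad S\ge2u(0.995u-0.01u)-0.01r>0.48r ,
\]
and \eqref{eq:limit} exceeds $1.2$.

\emph{Case (d).} Divide the first $n-1$ observations into $p$ groups of size $q$, and let the columns of $X$ be the group indicators divided by $\sqrt q$. Take the prior density proportional to $\exp(-\lambda\sum_a|\beta_a|)$. It is log-concave, so $A=1$ and $h\le1/q$. The mode is $b_a=\operatorname{sign}(z_a)(|z_a|-\lambda)_+$, and $a_n=(1-1/q)^{-1}$. Choose $\lambda$ so that $pP(|z_1|>\lambda)=\lambda^4$, and set $r=\lambda^2$. Then $\lambda\to\infty$. With $E_a=\lambda(|z_a|-\lambda)_+$,
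\[
\|b\|^2=\lambda^{-2}\sum_aE_a^2,\qquad S=\sum_a(E_a+\lambda^{-2}E_a^2-1)1\{E_a>0\}.
\]
Given $E_a>0$, the density of $E_a$ is proportional to $\exp\{-x-x^2/(2\lambda^2)\}$, so all its moments converge to those of the standard exponential law. The summands of $S$ have mean zero, by Gaussian integration by parts. Chebyshev's inequality gives $\|b\|^2/\lambda^2\to2$ in probability, and Lyapunov's theorem gives $S/\lambda^2\to Z\sim\mathcal N(0,1)$ in distribution. Thus \eqref{eq:limit} converges in distribution to $1+2[Z/2]_{0,1}^2$, which exceeds one with probability $1/2$. \qed

\end{document}
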